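# Generative Data Augmentation Can Make Every Consistent Learner Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative data augmentation (GDA) fits a generator to the train set and adds its samples to that set. The guarantees initiated by Zheng, Wu and Li charge the distance between the generated and true distributions, so they promise a faster rate only when the whole distribution can be learned quickly. We show that a suitably chosen generator avoids this cost. *For every uniformly consistent learner, however slow, GDA attains the minimax risk of the problem*, with leading constant one. It suffices that a base model cover the true distribution, which can always be arranged on a finite domain.

Our main theorem shows that the generator need not know the learner, nor which task in a countable list will be solved. *A single generator makes all empirical risk minimizers, for all listed tasks, as accurate as any listed reference algorithm trained on half of the real data.* The additional expected error is $O(\sqrt{(L+\log\log m)/m})$, where $m$ is the number of real examples and $L$ is the description length of the task and reference. It does not depend on the capacity of the model. The same generator controls the gap between training and test error, and at most doubles the total variation error of the base model, up to a similar additive term. We prove lower bounds on the dependence on $L$ and on the augmentation size, and apply the results to Gaussian mixtures and deep networks.

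## 1 Introduction

Adding generated examples to a train set can improve a classifier even when the generator has seen nothing but that train set [1, 2]. It can also do harm, and standard measures of sample quality do not reliably predict which will happen [3].

Zheng, Wu and Li [1] gave a general stability bound for this procedure. Its leading term is the total variation distance between the generated and true distributions. The bound improves in order on the classical one when this distance is $o(\max(\beta_m\log m,1/\sqrt m))$, where $\beta_m$ is the stability constant of the learner. Neither of their examples meets the condition. Later bounds for the excess risk [2] and in Wasserstein distance [4] retain a term of the same kind. Since estimating a distribution is usually much harder than classifying its samples, two questions remain:

- *What is the best accuracy that self-generated data can give a learner, and must the generator learn the distribution to reach it?*
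- *Can one generator give this accuracy to many tasks and to learners it has never seen, and how many examples must it produce?*

Our first main contribution is a single generator for a whole list of tasks (Theorem 3.1). It starts from an arbitrary base model and only selects among that model's samples. Informally, every minimizer $h$ of the augmented training loss satisfies

$$
\text{risk of }h\ \le\ \text{risk of the reference}\ +\ O\left(\sqrt{\frac{\text{description length}}{\text{number of real examples}}+\text{uncovered mass}}\right).
$$

The reference is any listed algorithm, for instance a minimax optimal one. The uncovered mass is the part of the true distribution that exceeds $C$ times the base model, for a constant $C$ of our choice. It can vanish while the total variation error is close to one. The constant $C$ and the capacity of the model affect how many synthetic examples are needed and how accurately the loss must be minimized. They do not affect how many real examples are needed.

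Our second main contribution is an exact answer to the first question (Theorem 3.2 and Corollary 3.1). For every uniformly consistent learner, the best worst-case risk obtainable by GDA tends to the minimax risk as the augmentation size grows. Hence *GDA can give a faster learning rate exactly when the learner is not already minimax rate optimal*. Theorem 3.3 gives lower bounds for the costs of not knowing the problem or the learner.

Finally, we treat versions of the two settings of [1]. In a binary Gaussian mixture model (bGMM), GDA takes the worst empirical risk minimizer from worse than chance to nearly Bayes optimal, in a regime where every generator has constant total variation error. For deep networks, it makes every global minimizer obey the generalization bound of the best subnetwork.

## 2 Preliminaries

### 2.1 Notations

Examples lie in a standard Borel space $\mathcal Z$ and have distribution $\mathscr D$. A *task* is a class $\mathcal H$ with a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We take $\mathcal H$ countable, for example by using rational weights, so that suprema are measurable. For a finite signed measure $\nu$, let

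$$
R_\nu(h)=\int\ell(h,z)\,d\nu(z),\qquad 
\mathcal E_\nu(h)=R_\nu(h)-\inf_{h'\in\mathcal H}R_\nu(h'),\qquad 
\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|R_\nu(h)|.
$$

A dataset $U$ has empirical measure $\widehat P_U$ and empirical risk $\widehat R_U$. A *$\gamma$-minimizer on $U$* is an $h$ with $\widehat R_U(h)\le\inf_{\mathcal H}\widehat R_U+\gamma$. The letter $c$ and the symbol $\lesssim$ refer to absolute constants, and $[k]=\{1,\dots,k\}$.

### 2.2 Generative data augmentation

We use the protocol of [1]. The real set $S$ has $m_S$ i.i.d. examples from $\mathscr D$. A generator maps $S$ to a distribution $\mathscr D_G(S)$, from which a set $S_G$ of $m_G$ i.i.d. examples is drawn. The learner receives the multiset $\widetilde S=S\cup S_G$ of size $m_T=m_S+m_G$. We write

$$
\textit{Gen-error}(h)=R_{\mathscr D}(h)-\widehat R_{\widetilde S}(h).
$$

We allow the generator to be randomized. The symbol $\mathbb E_G$ denotes expectation over its randomness, $S_G$ and the learner's seed, with $S$ fixed.

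Our generators start from a *base model* $P_0$ and a number $C\ge1$. The *uncovered mass* is

$$
u=u_C(\mathscr D,P_0)=\sup_E\{\mathscr D(E)-CP_0(E)\}.
$$

It equals $d_{\rm TV}(\mathscr D,P_0)$ at $C=1$, and tends to zero as $C\to\infty$ whenever $\mathscr D\ll P_0$. If $\mathcal Z$ is finite, $P_0$ is uniform and $C=|\mathcal Z|$, then $u=0$ for every $\mathscr D$.

### 2.3 Consistency, stability and capacity

A *learner* $\mathscr A$ is a possibly randomized map from finite multisets to $\mathcal H$. Its learning curve is

$$
\epsilon_{\mathscr A}(m)=\sup_P\ \mathbb E_{U\sim P^m}\,\mathcal E_P(\mathscr A(U)).
$$

It is *uniformly consistent* if $\epsilon_{\mathscr A}(m)\to0$. It is *$\beta_m$-stable* if, for each seed, replacing one of $m$ examples changes its loss at every point by at most $\beta_m$. Integrating the tail bound in [5, Corollary 8] gives, for $U\sim P^m$,

$$
\mathbb E\,|R_P(\mathscr A(U))-\widehat R_U(\mathscr A(U))|\lesssim\beta_m\log m+m^{-1/2}.\tag{1}
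$$

A task has *capacity at most $V$*, where $V\ge1$, if $\mathbb E_{U\sim P^m}\|\widehat P_U-P\|_{\mathcal H}\le\sqrt{V/m}$ for all $P$ and $m$. A binary-valued loss class of VC dimension $k\ge1$ has capacity $O(k)$ [6].

## 3 Main theoretical results

### 3.1 General bounds

Consider a finite or countable list of *problems* $j=1,2,\dots$, with description lengths $L_j$ satisfying $\sum_je^{-L_j}\le1$. For a list of $k$ problems one can take $L_j=\log k$.

Problem $j$ consists of a task $(\mathcal H_j,\ell_j)$ and a *reference algorithm*. The latter computes some $g_j\in\mathcal H_j$ from $S_0$, the first $\lceil m_S/2\rceil$ real examples. The base model $P_0$ and the number $C$ may also depend on $S_0$. We condition on any randomness used in these choices.

Fix $V\ge1$ and put $\gamma=1/(CVm_S^6)$. Each problem has one of two types, which determines the set $\widehat{\mathcal H}_j$ of hypotheses that a user may return.

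- **Unknown learner.** The task has capacity at most $V$, and $m_G\ge V/\gamma^2$. The set $\widehat{\mathcal H}_j$ consists of *all* $\gamma$-minimizers on $\widetilde S$. Put $\varepsilon_j=0$.
- **Known learner.** The problem specifies a $\beta_m$-stable learner $\mathscr A_j$, and $\widehat{\mathcal H}_j=\{\mathscr A_j(\widetilde S)\}$. Put $\varepsilon_j=\epsilon_{\mathscr A_j}(m_T)+(m_S+\log m_T)\beta_{m_T}+m_S/m_T$.

Risks in a statement about problem $j$ refer to its own task.

**Theorem 3.1** (One generator for all problems, proof in Appendix A.1). *Let $m_G\ge m_S\ge8$. There is a generator with the following property for every $\mathscr D$ and $\delta\in(0,1)$. Set $L_0=0$ and*

$$
\Delta_j=\frac{L_j+\log\log m_S+\log(1/\delta)}{m_S}+u .
$$

*With probability at least $1-\delta$ over $S$, the following hold for all $j\ge1$.*

*(a) Risk:*
$$
\mathbb E_G\sup_{h\in\widehat{\mathcal H}_j}R_{\mathscr D}(h)\le R_{\mathscr D}(g_j)+c\big(\sqrt{\Delta_j}+\varepsilon_j\big).
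$$

*(b) Generalization error:*
$$
\mathbb E_G\sup_{h\in\widehat{\mathcal H}_j}|\textit{Gen-error}(h)|\le2\,\mathcal E_{\mathscr D}(g_j)+c\big(\sqrt{\Delta_j}+\varepsilon_j\big).
$$

*(c) Fast rates: suppose that, for some $K\ge1$ and $\kappa\in(0,1]$, all $h,h'\in\mathcal H_j$ satisfy the Bernstein condition $\int(\ell_j(h,z)-\ell_j(h',z))^2d\mathscr D\le K(\mathcal E_{\mathscr D}(h)+\mathcal E_{\mathscr D}(h'))^\kappa$. Then*
$$
\mathbb E_G\sup_{h\in\widehat{\mathcal H}_j}\mathcal E_{\mathscr D}(h)\le2\,\mathcal E_{\mathscr D}(g_j)+c\big((K\Delta_j)^{1/(2-\kappa)}+\varepsilon_j\big).
$$

*(d) Fidelity:*
$$
\mathbb E_G\,d_{\rm TV}(\mathscr D,\mathscr D_G(S))\le2\,d_{\rm TV}(\mathscr D,P_0)+c\sqrt{\Delta_0}.
$$

*The generator does not depend on $\delta$, $K$ or $\kappa$.*

*Remark.* **Comparison with the existing bounds.** Parts (a)–(c) contain neither the total variation term nor the generator stability term of [1, Theorem 3.1] and [2]. The supremum lies inside the expectation. For an unknown learner, the bounds therefore hold even if an adversary who knows $\mathscr D$ and $\widetilde S$ chooses the minimizer.

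*Remark.* **The role of the references.** Synthetic data add no information, so a gain must come from an inductive bias. The theorem says that any bias expressible as an algorithm can be passed to a learner through i.i.d. data. For one classification task, labeling base samples with $g_j$ already does this, but it changes the label distribution and serves only that reference. Here the losses are arbitrary, the references may disagree, and the generated distribution remains accurate. A task may also appear with many references, in which case its minimizers compete with all of them.

*Remark.* **Idea of the proof.** A good learner trained on samples from $Q$ does nearly as well as $g_j$ under $Q$. If it does worse on real examples, that is evidence against $Q=\mathscr D$. Each problem thus supplies a statistical test of the generator. Defensive forecasting passes all these tests without learning $\mathscr D$, which controls one hypothesis per problem. We then perturb $Q$ by a small random empirical measure, and show that this forces all near-minimizers to have almost the same risk under the unknown $\mathscr D$.

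For a single known learner, neither sample splitting nor stability is needed. Note that every learner is stable with $\beta_m=1$.

**Theorem 3.2** (One known learner, proof in Appendix A.2). *Let $\mathscr A$ be any learner, and let $g\in\mathcal H$, $P_0$ and $C$ be computed from $S$. For every $m_G\ge1$ and $\tau>0$, there is a generator such that, for every $S$ and every $\mathscr D$,*

$$
\mathbb E_GR_{\mathscr D}(\mathscr A(\widetilde S))\le R_{\mathscr D}(g)+\epsilon_{\mathscr A}(m_T)+\min\{m_S\beta_{m_T},\,3m_Sm_G^{-1/3}\}+2u+\tau .
$$

For a family $\mathcal P$ of distributions, define the minimax risk

$$
r_m(\mathcal P)=\inf_{\mathscr B}\sup_{\mathscr D\in\mathcal P}\mathbb E_{S\sim\mathscr D^m}\,\mathcal E_{\mathscr D}(\mathscr B(S)),
$$

where $\mathscr B$ ranges over all randomized algorithms with values in $\mathcal H$.

**Corollary 3.1** (The exact power of GDA, proof in Appendix A.2). *Suppose that some $P_0$ satisfies $\sup_{\mathscr D\in\mathcal P}u_C(\mathscr D,P_0)\to0$ as $C\to\infty$. Then every learner satisfies*

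$$
r_{m_S}(\mathcal P)\ \le\ \inf_{\rm generators}\ \sup_{\mathscr D\in\mathcal P}\mathbb E\,\mathcal E_{\mathscr D}(\mathscr A(\widetilde S))\ \le\ r_{m_S}(\mathcal P)+\epsilon_{\mathscr A}(m_T)+3m_Sm_G^{-1/3}.
$$

*For a uniformly consistent learner, the middle term therefore tends to $r_{m_S}(\mathcal P)$ as $m_G\to\infty$. The assumption always holds on a finite domain. On a countable domain, the inequalities hold for every $\mathcal P$ after adding $2/(m_S+1)$ on the right.*

*Remark.* **When GDA gives a faster learning rate.** The largest possible gain is exactly the learner's distance from the minimax risk. This replaces the criterion of [1, Corollary 3.1], which compares two upper bounds, by one for the risk itself. Whether $\mathcal P$ can be learned in total variation is irrelevant.

**Theorem 3.3** (Lower bounds, proof in Appendix A.3).

*(a) Let $1\le k\le m_S$. There are a task, $2^k$ references, a base model and a family with $u_2=0$ such that every algorithm's output $\hat h$ satisfies, for some $\mathscr D$ in the family,*
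$$
\mathbb E R_{\mathscr D}(\hat h)\ge\min_jR_{\mathscr D}(g_j)+\tfrac1{10}\sqrt{k/m_S}.
$$

*(b) Let $C\ge1$ and $k\ge2m_S$ be integers. There are a task of capacity $O(k)$, a reference with identically zero loss, a base model and a family with $u_C=0$ such that the following holds. For every procedure that adds $m_G\le Ck/4$ examples, there is a $\mathscr D$ in the family for which the worst exact minimizer on $\widetilde S$ has expected risk at least $1/4$.*

*Remark.* **Tightness and augmentation size.** By (a), the term $\sqrt{L_j/m_S}$ is necessary. For an unknown learner, $m_G$ polynomial in $C$, $V$ and $m_S$ suffices, and by (b) order $CV$ can be necessary. For a known learner, $m_G$ does not depend on $C$. For instance, if $\beta_m=O(1/m)$, the terms of Theorem 3.2 that depend on $m_G$ are $O(\epsilon)$ once $m_G$ exceeds both $m_S/\epsilon$ and the learner's own worst-case sample complexity at accuracy $\epsilon$.

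### 3.2 Theoretical results on bGMM

#### 3.2.1 Setting of bGMM

**Distribution setting.** Let $y$ be uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\mu+\nu,I_d)$. The unit vector $\mu$ has at most $s$ nonzero entries. The background $\nu$ is orthogonal to $\mu$ and has norm at most one. All of $\mu$, $\nu$ and $s$ are unknown.

**Classifier and base model.** We use the classifiers ${\rm sign}(\theta^\top x)$, $\theta\in\mathbb Q^d$, with the 0–1 loss. Under $P_0$, the input is $\mathcal N(0,I_d)$ and the label is an independent fair coin.

#### 3.2.2 Theoretical results

**Theorem 3.4** (bGMM, proof in Appendix A.4). *Let $m_S\ge8$ and $m_G\ge cd^3m_S^{14}$. There is a generator such that, for all $\mu,\nu,s$, the exact minimizers $h$ on $\widetilde S$ satisfy*

$$
\mathbb E\sup_h\big(\mathcal E_{\mathscr D}(h)+|\textit{Gen-error}(h)|\big)\lesssim\sqrt{\frac{s\log(ed/s)+\log\log m_S}{m_S}} .
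$$

*If $m_S<d$, then almost surely some minimizer on $S$ has zero training error and risk above $1/2$. Moreover, every generator then has $\mathbb E\,d_{\rm TV}(\mathscr D,\mathscr D_G(S))\ge1/24$ for some $\mathscr D$ with $s=1$.*

*Remark.* **More than a constant improvement.** When $s\log d\ll m_S<d$, GDA reduces the generalization error of the worst minimizer from a constant to $o(1)$. No bound that charges the total variation error of the generator can show this.

### 3.3 Implications on deep generative models

#### 3.3.1 Learning setup

**Distribution setting.** Let $\mathcal Z=[0,1]^d\times\{-1,1\}$. The input density is bounded by a known $C_0$, and $\mathscr D$ is otherwise arbitrary.

**Deep neural classifier.** Let $\mathcal H$ be a class of networks with a loss in $[0,1]$ and capacity at most $V$. Let $\mathcal F_1,\mathcal F_2,\dots\subseteq\mathcal H$ be subclasses, such as narrower or sparser networks, with capacities at most $V_1,V_2,\dots$.

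**Deep generative model.** Let $\widehat{\mathscr D}$ be any model trained on $S_0$, such as a GAN or a diffusion model.

#### 3.3.2 Theoretical results

**Theorem 3.5** (Deep networks, proof in Appendix A.5). *Let $m_S\ge8$, $\gamma=1/(2C_0Vm_S^7)$ and $m_G\ge V/\gamma^2$. There is a generator such that the $\gamma$-minimizers $h\in\mathcal H$ on $\widetilde S$ satisfy*

$$
\mathbb E\sup_h\big(\mathcal E_{\mathscr D}(h)+|\textit{Gen-error}(h)|\big)\lesssim\inf_k\left\{\inf_{f\in\mathcal F_k}\mathcal E_{\mathscr D}(f)+\sqrt{\frac{V_k+\log k+\log\log m_S}{m_S}}\right\},
$$

*and $\mathbb E\,d_{\rm TV}(\mathscr D,\mathscr D_G(S))\le2\,\mathbb E\,d_{\rm TV}(\mathscr D,\widehat{\mathscr D})+c\sqrt{\log\log m_S/m_S}$.*

*Remark.* **Overparameterization costs only synthetic data.** The capacity of the full network is absent from the error. For unfiltered GAN samples, [1, Theorem 3.3] obtains the rate $(\log m_S/m_S)^{1/4}$. Taking $\mathcal F_1=\mathcal H$ gives $\sqrt{\log\log m_S/m_S}$ for a fixed architecture, whatever the quality of the GAN.

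## 4 Related work

**Theory of GDA.** The closest work is [1] and its extension to the excess risk by Kua and Song [2]. They also observe that the gain cannot exceed the excess risk of the unaugmented learner. Odunlami, Riedlinger and Gottschalk [7] transfer rates under a density ratio condition and show that uncovered regions permit bad minimizers. Their synthetic labels follow the true conditional distribution, which our generator does not know. These works analyze a given generator, whereas we construct one.

**Distillation and teaching.** Passing a predictor to another model through synthetic data goes back at least to model compression [8]. Dasgupta et al. [9] teach a target concept to a black-box learner. The majority-certificates lemma [10] expresses a target through hypotheses that small samples isolate. DoReMi [11] reweights data by excess loss over a reference model, and Theorem 3.2 uses a game of this kind. These methods transmit one target, without a guarantee that the data remain close to an unknown true distribution.

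**Defensive forecasting.** That an ignorant forecaster can pass tests passed by the truth is due to Sandroni [12] and Vovk, Takemura and Shafer [13], among others. Related ideas underlie omniprediction [14], forecasting for many decision makers [15], and the defensive generation of Farina and Perdomo [16]. Lemma A.2 is the known reduction of expected variational inequalities to regret minimization (see [16]). Lemma A.3 combines it with the multiplicative update of [17]. We use whole training procedures as tests. The test for fidelity is Scheffé's [6].

**Random perturbations.** Lemma A.4 is in the spirit of the isolation lemma [18]. Perturbations built from samples of a base measure stabilize optimization oracles in smoothed online learning [19, 20]. Our coupling is close to the argument of Haghtalab et al. [19]. We use it to bound the spread of the true risk over the whole set of near-minimizers, for an arbitrary bounded loss.

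## 5 Conclusion

Under a coverage condition, GDA can give any uniformly consistent learner the minimax risk. One generator can serve countably many tasks and all their empirical risk minimizers, at a statistical cost set by description length, while remaining nearly as accurate as its base model.

**Limitations.** The results are statistical, and we report no experiments. The constructions use exact expectations and are not claimed to be efficient. The constant $C$ can be exponential in the dimension, and the exponents in the augmentation size are not optimized. The bounds average over the generator's randomness for each problem; they do not assert that one draw succeeds for all problems at once. Learners and references must take values in the same class.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Fix $P_0$ and $C$. Let $\mathcal Q$ be the set of probability measures $Q\le CP_0$, each represented by a density $q:\mathcal Z\to[0,C]$. One samples from $Q$ by drawing $z\sim P_0$ and accepting it with probability $q(z)/C$. A *test* is a bounded function $f(Q,z)$ such that

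$$
\int f(Q,z)\,dQ(z)\le0\qquad\text{for all }Q\in\mathcal Q .
$$

We first prove four lemmas.

**Lemma A.1.** *Some $\mathscr D'\in\mathcal Q$ satisfies $d_{\rm TV}(\mathscr D,\mathscr D')\le u$.*

*Proof.* If $u=0$, take $\mathscr D'=\mathscr D$. Otherwise, the measure $\nu=\mathscr D\wedge CP_0$ has mass $1-u$. Take $\mathscr D'=\nu+\frac{u}{C-1+u}(CP_0-\nu)$. This is a probability measure between $\nu$ and $CP_0$, and $\mathscr D$ also dominates $\nu$. ∎

**Lemma A.2** (Passing one test without data). *Let $F$ be a test with $|F|\le1$. For every $T\ge1$ there are $Q_1,\dots,Q_T\in\mathcal Q$ such that*

$$
\frac1T\sum_{s=1}^T\int F(Q_s,z)\,dP(z)\le\sqrt{C/T}\qquad\text{for all }P\in\mathcal Q .
$$

*Proof.* The densities of $\mathcal Q$ form a closed convex subset of $L^2(P_0)$. Let $\Pi$ be the projection onto it, which subtracts a normalizing constant and clips to $[0,C]$. Set $\eta=\sqrt{C/T}$, $q_1=1$, $F_s=F(Q_s,\cdot)$ and $q_{s+1}=\Pi(q_s+\eta F_s)$. Since $\langle F_s,q_s\rangle\le0$, the density $p$ of $P$ satisfies

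$$
\|q_{s+1}-p\|^2\le\|q_s-p\|^2-2\eta\langle F_s,p\rangle+\eta^2 .
$$

Sum over $s$ and use $\|1-p\|^2\le C$. The average of $\langle F_s,p\rangle$ is at most $C/(2\eta T)+\eta/2=\sqrt{C/T}$. ∎

**Lemma A.3** (Passing many tests with few data). *Let $f_i$ be countably many tests with $|f_i|\le2$, and let $w_i>0$ satisfy $\sum_iw_i\le1$. From $n\ge2$ i.i.d. examples of $\mathscr D$ one can construct a finitely supported distribution $\pi$ on $\mathcal Q$ with the following property. Put*

$$
a_i=\mathbb E_{Q\sim\pi}\!\int f_i(Q,z)\,d\mathscr D,\qquad 
b_i=\mathbb E_{Q\sim\pi}\!\int f_i(Q,z)^2\,d\mathscr D,\qquad 
\Lambda_i=\frac{1+2\log\frac{2J}{w_i\delta}}n+u,
$$

*where $J=\lceil\log_2n\rceil$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
a_i\le5\sqrt{b_i\Lambda_i}+8\Lambda_i\qquad\text{for all }i .
$$

*Proof.* Let the examples be $z_1,\dots,z_n$. Let $\eta$ range over $\Gamma=\{2^{-2},\dots,2^{-(J+1)}\}$. Start with $W_0(i,\eta)=w_i/J$, and write $W_t=\sum_{i,\eta}W_t(i,\eta)$. At step $t$, the function

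$$
F_t(Q,z)=\frac1{W_{t-1}}\sum_{i,\eta}W_{t-1}(i,\eta)\,\eta f_i(Q,z)
$$

is a test with $|F_t|\le1/2$. Apply Lemma A.2 with $T=\lceil Cn^2\rceil$ to obtain $Q_{t,1},\dots,Q_{t,T}$. Set

$$
\bar f_{i,t}(z)=\frac1T\sum_sf_i(Q_{t,s},z),\qquad 
W_t(i,\eta)=W_{t-1}(i,\eta)\big(1+\eta\bar f_{i,t}(z_t)\big).
$$

Let $\pi$ be the law of $Q_{t,s}$ for a uniform pair $(t,s)\in[n]\times[T]$.

The functions $F_t$ and $\bar f_{i,t}$ are determined by $z_1,\dots,z_{t-1}$. Moreover,

$$
W_t=W_{t-1}\Big(1+\frac1T\sum_sF_t(Q_{t,s},z_t)\Big).
$$

The average in this expression has mean at most $1/n$ under $\mathscr D'$. Its range has length at most one, so its mean under $\mathscr D$ is at most $1/n+u$. Hence $\mathbb EW_n\le e^{1+nu}$.

Let $a_{i,t}=\int\bar f_{i,t}\,d\mathscr D$ and $b_{i,t}=\int\bar f_{i,t}^2\,d\mathscr D$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,

$$
\mathbb E\big[(1+\eta\bar f_{i,t}(z_t))^{-1}\mid z_1,\dots,z_{t-1}\big]\le\exp(-\eta a_{i,t}+2\eta^2b_{i,t}).
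$$

Therefore the variables

$$
Y(i,\eta)=\frac{w_i}J\prod_{t=1}^n\frac{\exp(\eta a_{i,t}-2\eta^2b_{i,t})}{1+\eta\bar f_{i,t}(z_t)}
$$

satisfy $\mathbb E\sum_{i,\eta}Y(i,\eta)\le1$. By Markov's inequality, with probability at least $1-\delta$ we have both $W_n\le2e^{1+nu}/\delta$ and $\sum_{i,\eta} Y(i,\eta)\le2/\delta$. On this event, for all $i$ and $\eta$,

$$
\Big(\frac{w_i}J\Big)^2\exp\Big(\sum_t(\eta a_{i,t}-2\eta^2b_{i,t})\Big)=W_n(i,\eta)\,Y(i,\eta)\le\frac{4e^{1+nu}}{\delta^2}.
$$

We have $\sum_ta_{i,t}=na_i$, and $\sum_tb_{i,t}\le nb_i$ by Jensen's inequality. Thus $a_i\le2\eta b_i+\Lambda_i/\eta$ for all $\eta\in\Gamma$.

If $b_i<8\Lambda_i$, take $\eta=1/4$ to get $a_i\le8\Lambda_i$. Otherwise, $\eta^*=\sqrt{\Lambda_i/(2b_i)}$ lies in $[1/\sqrt{8n},1/4]$, so $\Gamma$ contains some $\eta\in(\eta^*/2,\eta^*]$. This choice gives $a_i\le3\sqrt{2b_i\Lambda_i}$. ∎

**Lemma A.4** (Isolation). *Consider a task of capacity at most $V$. Let $\alpha\in(0,1)$, $M=\lceil CV^2/\alpha^6\rceil$ and $\lambda=\alpha^5/(CV)$. Let $\xi$ be the empirical measure of $M$ i.i.d. samples of $P_0$. Fix $P,Q\in\mathcal Q$ and put $\widetilde Q=(1-\alpha)Q+\alpha\xi$. There is a variable $X(\xi)\ge0$ with $\mathbb EX\le12\alpha$ such that, for all $h,h'\in\mathcal H$,*

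$$
|R_P(h)-R_P(h')|\le X+\frac2\lambda\big(\mathcal E_{\widetilde Q}(h)+\mathcal E_{\widetilde Q}(h')\big).
$$

*Proof.* Put $v=P-Q$ and $\theta=\lambda/\alpha$, and note that $\|v\|_{\mathcal H}\le1$. On signed measures, $\Psi(\nu)=\inf_hR_\nu(h)$ is concave and 1-Lipschitz for $\|\cdot\|_{\mathcal H}$. Define

$$
\Phi(\zeta)=\frac{\Psi\big((1-\alpha)Q+\alpha\zeta\big)-\Psi\big((1-\alpha)Q+\alpha\zeta-\lambda v\big)}{\lambda}.
$$

Then $|\Phi|\le1$ and $|\Phi(\zeta)-\Phi(\zeta')|\le2\|\zeta-\zeta'\|_{\mathcal H}/\theta$.

For every $h$, we have $\Psi(\widetilde Q\pm\lambda v)\le\Psi(\widetilde Q)+\mathcal E_{\widetilde Q}(h)\pm\lambda R_v(h)$. Rearranging gives

$$
\Phi(\xi+\theta v)-\frac{\mathcal E_{\widetilde Q}(h)}\lambda\ \le\ R_v(h)\ \le\ \Phi(\xi)+\frac{\mathcal E_{\widetilde Q}(h)}\lambda .
$$

Also, $|R_Q(h)-R_Q(h')|\le2\alpha+\mathcal E_{\widetilde Q}(h)+\mathcal E_{\widetilde Q}(h')$. Since $R_P=R_Q+R_v$ and $\lambda\le1$, the stated inequality holds with

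$$
X=2\alpha+\Phi(\xi)-\Phi(\xi+\theta v).
$$

This is nonnegative by concavity of $\Psi$. It remains to bound its mean.

Mark each of $M$ indices independently with probability $\theta$, and let $N$ be the number of marks. We build two samples, with empirical measures $\xi_P$ and $\xi_Q$. At an unmarked index, both use the same draw from $P_0$. At a marked index, the first uses a draw from $P$ and the second a draw from $Q$.

Conditioning on $N$ and using the capacity bound and $\theta M\ge V/\alpha^2$, we get

$$
\mathbb E\|\xi_P-\xi_Q-\theta v\|_{\mathcal H}
\le\frac{2\,\mathbb E\sqrt{VN}+\mathbb E|N-\theta M|}{M}
\le3\theta\sqrt{\frac V{\theta M}}\le3\theta\alpha .
$$

The first sample is i.i.d. from $(1-\theta)P_0+\theta P$. The $\chi^2$ divergence of this distribution from $P_0$, and hence its KL divergence, is at most $\theta^2C$. By Pinsker's inequality, the law of the sample is within total variation $\sqrt{M\theta^2C/2}\le\alpha$ of $P_0^M$. The same holds for the second sample. Consequently,

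$$
\mathbb E\Phi(\xi)\le\mathbb E\Phi(\xi_P)+2\alpha\le\mathbb E\Phi(\xi_Q+\theta v)+8\alpha\le\mathbb E\Phi(\xi+\theta v)+10\alpha .
$$

Thus $\mathbb EX\le12\alpha$. ∎

We now prove the theorem. Condition on $S_0$, so that $P_0$, $C$ and all $g_j$ are fixed. Put $n=\lfloor m_S/4\rfloor$ and $\alpha=1/m_S$. Let $S_1,S_2$ be disjoint blocks of $n$ examples outside $S_0$. With $M$ and $\lambda$ as in Lemma A.4, we have $\gamma=\alpha\lambda$.

**Step 1: one auxiliary hypothesis per problem.** Given $Q\in\mathcal Q$, draw $\xi$ as in Lemma A.4 and put $\widetilde Q=(1-\alpha)Q+\alpha\xi$. Then draw $S_G\sim\widetilde Q^{m_G}$ and, independently, $S'\sim\widetilde Q^{m_S}$.

For an unknown learner, let $h_j^\circ$ be the first hypothesis in a fixed enumeration with $\mathcal E_{\widetilde Q}(h_j^\circ)\le\gamma$. For a known learner, let $h_j^\circ=\mathscr A_j(S'\cup S_G)$, using the same seed as $\mathscr A_j(\widetilde S)$. Given $Q$, the law of $h_j^\circ$ does not involve $S_1$ or $S_2$. Since $\mathcal E_Q\le\mathcal E_{\widetilde Q}+2\alpha$,

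$$
\mathbb E[\mathcal E_Q(h_j^\circ)\mid Q]\le e_j:=\min\{1,3\alpha+\varepsilon_j\}.\tag{2}
$$

**Step 2: the generator.** Define

$$
\rho_j(Q,z)=\mathbb E[\ell_j(h_j^\circ,z)\mid Q]-\ell_j(g_j,z),\qquad 
v_j=\widehat R_{S_1}(g_j),\qquad 
\sigma_j(Q)={\rm sign}(v_j-R_Q(g_j)).
$$

With $E_Q=\{z:q(z)<1\}$, consider

$$
\begin{aligned}
f_{j,1}(Q,z)&=\rho_j(Q,z)-e_j, &
f_{j,2}(Q,z)&=\rho_j(Q,z)-\textstyle\int\rho_j(Q,\cdot)\,dQ,\\
f_{j,3}(Q,z)&=\sigma_j(Q)\big(\ell_j(g_j,z)-R_Q(g_j)\big),\qquad &
f_0(Q,z)&=\mathbf 1_{E_Q}(z)-Q(E_Q).
\end{aligned}
$$

All are bounded by 2 in absolute value. The first is a test by (2), and the others have mean zero under $Q$. Give $f_0$ weight $1/4$ and each of the three tests of problem $j$ weight $e^{-L_j}/4$.

The generator applies Lemma A.3 to $S_2$, draws $Q\sim\pi$ and then $\xi$, and outputs $\mathscr D_G(S)=\widetilde Q$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

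$$
|v_j-R_{\mathscr D}(g_j)|\le\sqrt{\frac{L_j+\log(4/\delta)}{2n}}\lesssim\sqrt{\Delta_j}\qquad\text{for all }j.\tag{3}
$$

Conditionally on $S_1$, the conclusion of Lemma A.3 holds with probability at least $1-\delta/2$. It has $\Lambda\lesssim\Delta_j$ for the tests of problem $j$, and $\Lambda\lesssim\Delta_0$ for $f_0$. We work on the intersection of these two events.

A claim involving $\Delta_j>1$ is trivial, so assume $\Delta_j\le1$. Each corresponding test $f$ then satisfies

$$
\mathbb E_G\int f(Q,z)\,d\mathscr D(z)\lesssim\sqrt{\Delta_j}.\tag{4}
$$

**Step 3: bounds for the auxiliary hypothesis.** Fix $j$ and drop it from the notation. Put

$$
A=R_{\mathscr D}(h^\circ)-R_{\mathscr D}(g),\qquad B=R_Q(h^\circ)-R_Q(g).
$$

Applying (4) to the first two tests gives

$$
\mathbb E_GA\le e+c\sqrt\Delta,\qquad\mathbb E_G(A-B)\le c\sqrt\Delta .\tag{5}
$$

Since $A\ge-\mathcal E_{\mathscr D}(g)$ and $B\le\mathcal E_Q(h^\circ)$, we have

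$$
|A|+|B|\le A-B+2\mathcal E_{\mathscr D}(g)+2\mathcal E_Q(h^\circ).
$$

By the definition of $\sigma$,

$$
|R_{\mathscr D}(g)-R_Q(g)|\le\sigma(Q)\big(R_{\mathscr D}(g)-R_Q(g)\big)+2|v-R_{\mathscr D}(g)| .
$$

The right side has expectation at most $c\sqrt\Delta$, by (3) and by (4) for the third test. Now $R_{\mathscr D}(h^\circ)-R_Q(h^\circ)=A-B+R_{\mathscr D}(g)-R_Q(g)$. Together with (2) and (5), this yields

$$
\mathbb E_G|R_{\mathscr D}(h^\circ)-R_Q(h^\circ)|\le2\mathcal E_{\mathscr D}(g)+2e+c\sqrt\Delta .\tag{6}
$$

Next assume the Bernstein condition, and put $x=\mathbb E_G\mathcal E_{\mathscr D}(h^\circ)$ and $y=\mathcal E_{\mathscr D}(g)$. By Jensen's inequality, the second moment of the first test is at most $2K(x+y)^\kappa+2e^2$. Lemma A.3 gives

$$
x\le y+c\sqrt{K\Delta}\,(x+y)^{\kappa/2}+c(\Delta+e).
$$

The middle term is at most $\frac13\max\{x+y,\,(9c^2K\Delta)^{1/(2-\kappa)}\}$, as one sees by comparing the two entries of the maximum. Since $\Delta\le(K\Delta)^{1/(2-\kappa)}$, rearranging and enlarging $c$ gives

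$$
x\le2y+c\big((K\Delta)^{1/(2-\kappa)}+e\big).\tag{7}
$$

**Step 4: transfer to all returned hypotheses.** We claim that

$$
\mathbb E_G\sup_{h\in\widehat{\mathcal H}}|R_{\mathscr D}(h)-R_{\mathscr D}(h^\circ)|\lesssim\alpha+u+\varepsilon,
\qquad
\mathbb E_G\sup_{h\in\widehat{\mathcal H}}|\widehat R_{\widetilde S}(h)-R_Q(h^\circ)|\lesssim\sqrt\alpha+\varepsilon .\tag{8}
$$

For an unknown learner, put $\omega=\|\widehat P_{\widetilde S}-\widetilde Q\|_{\mathcal H}$. The assumption on $m_G$ gives

$$
\mathbb E_G\,\omega\le m_S/m_T+\sqrt{V/m_G}\le2\gamma .
$$

Every $h\in\widehat{\mathcal H}$ has $\mathcal E_{\widetilde Q}(h)\le\gamma+2\omega$. Since $\xi$ is drawn independently of $Q$, we can apply Lemma A.4 conditionally on $Q$, with $P=\mathscr D'$. The first expectation in (8) is then at most

$$
2u+12\alpha+\frac2\lambda(2\gamma+2\mathbb E_G\,\omega)\le2u+24\alpha .
$$

The second supremum is at most $3\omega+\gamma+\alpha$, whose mean is at most $8\alpha$.

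For a known learner, $\widetilde S$ and $S'\cup S_G$ differ in at most $m_S$ examples. The losses of $h=\mathscr A(\widetilde S)$ and $h^\circ$ therefore differ by at most $m_S\beta_{m_T}$ at every point. This gives the first bound, and also

$$
|\widehat R_{\widetilde S}(h)-R_Q(h^\circ)|\le m_S\beta_{m_T}+\frac{m_S}{m_T}+|\widehat R_{S'\cup S_G}(h^\circ)-R_{\widetilde Q}(h^\circ)|+\alpha .
$$

Given $\widetilde Q$, the sample $S'\cup S_G$ is i.i.d., so (1) gives the second bound. This proves (8).

Since $\alpha+u\lesssim\Delta$, parts (a), (b) and (c) follow by combining (8) with (5), (6) and (7), respectively.

**Step 5: fidelity.** By the choice of $E_Q$,

$$
d_{\rm TV}(P_0,Q)=P_0(E_Q)-Q(E_Q)\le d_{\rm TV}(P_0,\mathscr D)+\int f_0(Q,z)\,d\mathscr D .
$$

Part (d) follows from (4), the triangle inequality and $d_{\rm TV}(Q,\widetilde Q)\le\alpha$. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.1

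Fix $S$ and put $\varepsilon=\epsilon_{\mathscr A}(m_T)+\min\{m_S\beta_{m_T},3a\}$, where $a=m_Sm_G^{-1/3}$. We may assume $\varepsilon\le1$. We first assign to each $Q\in\mathcal Q$ a distribution $Q'$ such that

$$
\mathbb E_{S_G\sim Q'^{\,m_G}}R_Q(\mathscr A(S\cup S_G))\le R_Q(g)+\varepsilon .\tag{9}
$$

If the minimum is $m_S\beta_{m_T}$, take $Q'=Q$. Replacing $S$ by $m_S$ fresh draws from $Q$ and using stability proves (9).

Otherwise, take $Q'=(1-a)Q+a\widehat P_S$. Each $z\in S$ is an atom of $Q'$ of mass $p\ge a/m_S$. Insert $z$ at a uniform position among $k\ge m_G$ i.i.d. draws from $Q'$. The resulting sequence has density $N_z/((k+1)p)$ with respect to $Q'^{\,k+1}$, where $N_z$ counts the occurrences of $z$. The total variation distance between the two laws is

$$
\frac12\,\mathbb E\left|\frac{N_z}{(k+1)p}-1\right|\le\frac1{2\sqrt{(k+1)p}}\le\frac12m_G^{-1/3}.
$$

Replace the real examples by fresh draws one at a time. The multiset $S\cup S_G$ is then seen to be within total variation $a/2$ of an i.i.d. multiset of size $m_T$. Hence

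$$
\mathbb ER_{Q'}(\mathscr A(S\cup S_G))\le R_{Q'}(g)+\epsilon_{\mathscr A}(m_T)+a/2 .
$$

Changing $Q'$ to $Q$ in the two risks costs at most $2a$, which proves (9).

Let $\rho(Q,z)=\mathbb E_{S_G\sim Q'^{\,m_G}}\ell(\mathscr A(S\cup S_G),z)-\ell(g,z)$. By (9), $(\rho-\varepsilon)/2$ is a test bounded by one. Apply Lemma A.2 with $T\ge4C/\tau^2$, and output $Q_s'$ for a uniform $s\in[T]$. The function $\frac1T\sum_s\rho(Q_s,\cdot)$ has mean at most $\varepsilon+\tau$ under $\mathscr D'$. It takes values in $[-1,1]$, so its mean under $\mathscr D$ is at most $\varepsilon+\tau+2u$. This proves Theorem 3.2.

For the corollary, the lower bound holds because $S\mapsto\mathscr A(\widetilde S)$ is a randomized algorithm with values in $\mathcal H$. For the upper bound, let $g$ be the output of an algorithm within $\tau$ of minimax. Choose $C$ so that $u\le\tau$ throughout $\mathcal P$, apply Theorem 3.2, and let $\tau\to0$.

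If $\mathcal Z=\{1,2,\dots\}$, take instead $C=\max S$ and let $P_0$ be uniform on $[C]$. Then $u=\mathscr D(\{z>\max S\})$. By exchangeability, $\mathbb Eu\le1/(m_S+1)$. ∎

### A.3 Proof of Theorem 3.3

We use the following form of Assouad's argument. Suppose that sample laws are indexed by sign vectors, and that laws whose indices differ in one sign have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform sign vector, any estimator therefore gets each sign wrong with probability at least $1/4$.

**(a)** Let $\mathcal Z=[k]\times\{-1,1\}$, with $P_0$ uniform. Let $\mathcal H$ contain all $2^k$ classifiers, with the 0–1 loss, and use each as a constant reference. Put $t=\sqrt{k/(6m_S)}\le1/2$. For $\sigma\in\{-1,1\}^k$, let $\mathscr D_\sigma$ have uniform $x$ and $\Pr(y=\sigma_x\mid x)=(1+t)/2$. Then $\mathscr D_\sigma\le2P_0$.

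Neighboring sample laws have KL divergence

$$
\frac{m_S}k\,t\log\frac{1+t}{1-t}\le\frac{3m_St^2}k=\frac12 .
$$

The excess risk of a classifier is $t$ times the fraction of signs it gets wrong. Its average is therefore at least $t/4\ge\frac1{10}\sqrt{k/m_S}$.

**(b)** Let $\mathcal Z=[k]\times[C]$, with $P_0$ uniform. Hypotheses are partial functions $h$ from $[k]$ to $[C]$, and $\ell(h,(i,b))=\mathbf 1\{h(i)=b\}$. The loss class has VC dimension $k$, and the empty function has identically zero loss. For $v\in[C]^k$, let $\mathscr D_v$ be uniform on the graph of $v$, so that $\mathscr D_v\le CP_0$.

Restrict $v$ to the indices $i$ with $(i,v_i)\notin\widetilde S$. This hypothesis has zero training loss, and its risk is the fraction of such indices.

Draw $v$ uniformly. At least $k/2$ indices do not occur in $S$. Given $S$ and $S_G$, their values $v_i$ are still uniform. Each added example thus hits the graph at one of these indices with probability at most $1/C$. The expected risk is at least $1/2-m_G/(Ck)\ge1/4$, and so this holds for some fixed $v$. ∎

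### A.4 Proof of Theorem 3.4

The density $p=d\mathscr D/dP_0$ satisfies $\int p^2dP_0=e^{1+\|\nu\|^2}\le e^2$. Since $(p-C)_+\le p^2/(4C)$, the choice $C=m_S$ gives $u\le e^2/(4m_S)$. The task has capacity $V=O(d)$, so the assumption on $m_G$ implies $m_G\ge V/\gamma^2$.

For each $s\in[d]$, list the task with an unknown learner and $L_s=s\log2$. Let $g_s$ minimize the empirical risk on $S_0$ among $s$-sparse classifiers. On $m\ge s$ points, these classifiers realize at most $(ed/s)^s(em/s)^s$ labelings. Their VC dimension is therefore $O(s\log(ed/s))$.

Since $\nu\perp\mu$, the Bayes rule is ${\rm sign}(\mu^\top x)$, and rational $s$-sparse classifiers approach its risk. Thus $\mathbb E\,\mathcal E_{\mathscr D}(g_s)\lesssim\sqrt{s\log(ed/s)/m_S}$. The upper bound follows from Theorem 3.1(a) and (b) by integrating the tail in $\delta$.

Now let $m_S<d$. Almost surely, $x_1,\dots,x_{m_S},\mu$ are linearly independent. Hence some $\theta$ satisfies $y_i\theta^\top x_i>0$ for all $i$ and $\theta^\top\mu<0$. These conditions are open, so $\theta$ can be taken rational. Put $a=-\theta^\top\mu/\|\theta\|>0$ and $b=\theta^\top\nu/\|\theta\|$. With $F$ the standard normal distribution function, the risk of $\theta$ is

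$$
\tfrac12\big(F(a-b)+F(a+b)\big)>\tfrac12\big(F(-b)+F(b)\big)=\tfrac12 .
$$

Finally, let $\mu$ be the first coordinate vector, and let the last $d-1$ entries of $\nu$ be $\pm1/(2\sqrt{d-1})$. Neighboring sample laws have KL divergence $m_S/(2(d-1))\le1/2$. If two backgrounds differ in a fraction $t$ of their signs, the corresponding distributions have total variation distance $2F(\sqrt t/2)-1\ge t/3$.

By the argument at the start of Appendix A.3, any estimator with values in this finite family has average total variation error at least $1/12$. Replacing an arbitrary estimate by the nearest member of the family at most doubles its error. This gives the bound $1/24$. ∎

### A.5 Proof of Theorem 3.5

Let $U$ be uniform on $\mathcal Z$, and take

$$
P_0=(1-1/m_S)\widehat{\mathscr D}+U/m_S,\qquad C=2C_0m_S .
$$

Then $\mathscr D\le2C_0U\le CP_0$, so $u=0$. For each $k$, list the task $(\mathcal H,\ell)$ with an unknown learner and $L_k=\log(k(k+1))$. Let $g_k$ be a $1/m_S$-minimizer on $S_0$ within $\mathcal F_k$. The capacity bound gives

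$$
\mathbb E\,\mathcal E_{\mathscr D}(g_k)\le\inf_{f\in\mathcal F_k}\mathcal E_{\mathscr D}(f)+c\sqrt{V_k/m_S}.
$$

The set of $\gamma$-minimizers is the same for all $k$. Apply Theorem 3.1(a) and (b), integrate the tail in $\delta$, and take the infimum over $k$. The last claim follows in the same way from part (d) and $d_{\rm TV}(P_0,\widehat{\mathscr D})\le1/m_S$. ∎
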